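# Equilibrium selection by smoothing for a class of generalized Nash equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Methods for generalized Nash equilibrium problems with a shared constraint usually aim at the normalized equilibrium. Following Nash's treatment of the demand game, one may try to justify this choice by replacing the constraint with a steep penalty common to all players. We examine this argument for smooth, strongly monotone games in which $N$ players with scalar strategies share one linear resource constraint, every player wants more of the resource, and the normalized equilibrium gives everyone a positive share. The penalties are smooth, vanish on the feasible set, and are nondecreasing and convex in each player's variable. For two players, and for potential games, every such smoothing has equilibria converging to the normalized equilibrium. We prove that this fails for an open and dense set of these games when $N\ge3$. For quadratic costs and $N\ge4$ we obtain a dichotomy: either the game has an exact potential, or **every** generalized Nash equilibrium is the limit of the **unique** Nash equilibria, mixed strategies included, of suitably smoothed games. The latter conclusion also holds for a residual set of smooth games in this class when $N\ge5$. The proofs use ideas from contact geometry.

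**Keywords:** generalized Nash equilibrium problem; normalized Nash equilibrium; smoothing; equilibrium selection; potential game

## 1 Introduction

We ask which solution of a generalized Nash equilibrium problem (GNEP) is found when its shared constraint is smoothed. There are $N\ge2$ players. Player $\nu$ chooses $x^\nu\in[0,1]$ and has a cost $\theta^\nu(x^\nu,x^{-\nu})$, where $x^{-\nu}$ collects the choices of the others. Put

$$K=[0,1]^N,\qquad X=\{x\in K\mid \mathbf 1^Tx\le1\},\qquad \Sigma=\{x\in K\mid \mathbf 1^Tx=1\}.$$

A point $x\in X$ is a generalized Nash equilibrium if each $x^\nu$ solves

$$\min_y\ \theta^\nu(y,x^{-\nu})\quad\text{s.t. }(y,x^{-\nu})\in X. \tag{1.1}$$

In a smoothed game the shared constraint is replaced by a penalty $p$, the same for all players, so that player $\nu$ solves

$$\min_y\ \theta^\nu(y,x^{-\nu})+p(y,x^{-\nu})\quad\text{s.t. }y\in[0,1]. \tag{1.2}$$

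Problem (1.1) typically has a continuum of solutions. Rosen [1] singled out the normalized equilibria. With equal weights, as used here, they solve a variational inequality [2]. Von Heusinger and Kanzow [3] characterized them through the regularized Nikaido-Isoda function. Lai, Hou and Wen [4], whose paper is our starting point, turned this characterization into a program with complementarity constraints and applied a smoothing method. Their examples include games with infinitely many equilibria, of which the method computes the normalized one. Other equilibria can be obtained by giving the players different prices or quotas [5]. Arguments about which equilibrium should be selected are given in [6, 7].

Smoothing itself provides a classical selection argument. Nash [8] multiplied the payoffs of his demand game by a common factor that equals one on the feasible set and falls rapidly outside it. After taking logarithms, this is a penalty as in (1.2). He argued that the bargaining solution is the only necessary limit of equilibria of the smoothed games: whatever the smoothing, some equilibria converge to it. See [9, 10] for later treatments. His argument uses a potential in the sense of [11], and it extends directly to potential games. More recently, Reulke, Touati and El-Azouzi [12] defined a solution concept through penalized games and related it to generalized equilibria and to the bargaining solution. To our knowledge, it has not been determined whether Nash's conclusion survives without a potential.

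We consider smooth, strongly monotone games in which every player wants more of the resource and the normalized equilibrium $x^*$ is positive (Assumption 2.1). We use only penalties for which (1.2) is a convex game (Definition 2.1). Our results are as follows.

- For $N=2$, Nash's conclusion holds with or without a potential (Theorem 3.1).
- For $N\ge3$, it fails for an open and dense set of games. In these games, each point of a nonempty open subset of $\Sigma$ is the limit of the unique equilibria of some smoothing (Theorem 3.2(i)).
- Every generalized Nash equilibrium is such a limit if $N\ge4$ and the game is quadratic and has no potential. The same is true for a residual set of smooth games if $N\ge5$ (Theorem 3.2(ii), (iii)).

The main task is to remove all equilibria near $x^*$ while treating the players equally. In a potential game this is impossible. In a quadratic game with four or more players, an arbitrarily small asymmetry makes it possible. The conclusion resembles the structure theorem of Weinstein and Yildiz [13], although we perturb only the constraint and keep complete information.

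Two ideas are borrowed from geometry. Lemma 3.1 is modeled on Giroux's elimination lemma for surfaces in contact three-manifolds [14, 15]. We need a version in every dimension that keeps the surface a graph with positive normal vectors, and we prove it directly. Lemma 3.3 uses the small loops familiar from Chow's accessibility theorem [16].

Section 2 contains the assumptions and definitions. In Section 3 we reformulate the selection problem geometrically and prove the theorems. Section 4 gives examples, and Section 5 lists the remaining questions.

The Jacobian of a map $F$ is denoted by $\mathcal JF$, and $\|\cdot\|$ is the Euclidean norm. Inequalities between vectors are componentwise, and smooth means $C^\infty$. For a 1-form $\beta$ and constant vectors $u,v,w$, we write $d\beta(v,w)=\partial_v\beta(w)-\partial_w\beta(v)$ and

$$(\beta\wedge d\beta)(u,v,w)=\beta(u)\,d\beta(v,w)+\beta(v)\,d\beta(w,u)+\beta(w)\,d\beta(u,v).$$

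## 2 Preliminaries

Let $F=(\partial\theta^\nu/\partial x^\nu)_{\nu=1}^N$. A normalized Nash equilibrium is a point $x^*\in X$ with $\langle F(x^*),x-x^*\rangle\ge0$ for all $x\in X$. For costs that are convex in the player's own variable, this agrees with the Nikaido-Isoda definition in [3, 4]. The following conditions are in force in all our results.

**Assumption 2.1**

(i) The costs are smooth on $K$, and $v^T\mathcal JF(x)v>0$ for all $x\in K$ and $v\ne0$.

(ii) $F(x)<0$ for all $x\in X$.

(iii) The normalized equilibrium $x^*$, which exists and is unique by (i), satisfies $x^*>0$.

By (ii), the set of generalized Nash equilibria is exactly $\Sigma$. The games satisfying Assumption 2.1 form an open subset $\mathcal G_N$ of $C^\infty(K)^N$, and hence a Baire space. A subset is residual if it contains a countable intersection of open dense sets. Put

$$\omega_x(v,w)=w^T\mathcal JF(x)v-v^T\mathcal JF(x)w.$$

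The game is an (exact) potential game if $F$ is a gradient, that is, if $\omega$ vanishes identically.

**Definition 2.1** A *penalty* is a smooth function $p:K\to[0,\infty)$ that vanishes on $X$ and is nondecreasing and convex in each variable separately. A *smoothing* is a sequence of penalties tending to $+\infty$ uniformly on compact subsets of $K\setminus X$.

For every penalty, the costs in (1.2) are strictly convex in the player's own variable. So a Nash equilibrium exists, and the equilibria are the solutions of the first-order conditions. The expected cost against mixed strategies is also strictly convex. Hence **every mixed Nash equilibrium of (1.2) is pure**.

**Definition 2.2** A point $\hat x$ is a *necessary limit* if, for every smoothing, the games (1.2) have Nash equilibria converging to $\hat x$. It is *selectable* if, for some smoothing, each of these games has exactly one Nash equilibrium and these equilibria converge to $\hat x$.

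A necessary limit must coincide with every selectable point. Moreover, the set of selectable points is closed. Indeed, given selectable points $\hat x_j\to\hat x$, take from the $j$th smoothing a penalty that exceeds $j$ on $\{\mathbf 1^Tx\ge1+1/j\}$ and whose equilibrium is within $1/j$ of $\hat x_j$.

Let $\Phi$ be the smooth function with $\Phi(t)=0$ for $t\le0$ and $\Phi'(t)=e^{t-1/t}$ for $t>0$. Then

$$\Phi''\ge\Phi'\ge0,\qquad \Phi(t)/t\to\infty\quad(t\to\infty), \tag{2.1}$$

and $\Phi'$ is a diffeomorphism of $(0,\infty)$. The functions $\epsilon\Phi((\mathbf 1^Tx-1)/\epsilon)$, with $\epsilon\downarrow0$, give a smoothing by jointly convex penalties.

The first part of the next proposition is standard, and the second is Nash's argument [8].

**Proposition 2.1** *The point $x^*$ is selected by every smoothing with jointly convex penalties. In a potential game, $x^*$ is a necessary limit.*

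*Proof* If $p_k$ is convex, then $F+\nabla p_k$ is strongly monotone, so (1.2) has a unique equilibrium $x_k$. It satisfies $\langle F(x_k),x_k-x^*\rangle+p_k(x_k)\le0$. Any accumulation point $\bar x$ therefore lies in $X$ and satisfies $\langle F(\bar x),\bar x-x^*\rangle\le0$. Strong monotonicity gives $\bar x=x^*$.

Now let $F=\nabla\Theta$ and let $(p_k)$ be any smoothing. A minimizer $x_k$ of $\Theta+p_k$ on $K$ is a Nash equilibrium, and $\Theta(x_k)+p_k(x_k)\le\Theta(x^*)$. Hence all accumulation points minimize $\Theta$ on $X$, and $x_k\to x^*$. □

Finally, since $\int_0^1dr/r=\infty$, for every $\tau\in(0,1)$ there is a smooth nonincreasing function $\ell_\tau:[0,\infty)\to[0,1]$ with

$$\ell_\tau=1\text{ near }0,\qquad \ell_\tau=0\text{ on }[\tau,\infty),\qquad |r\ell_\tau'(r)|\le\tau. \tag{2.2}$$

## 3 Problem reformulation and selection by smoothing

We first tilt the hyperplane $\mathbf 1^Tx=1$ slightly, and then deform it into the graph of a small function.

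Choose $\sigma\in(0,1)$ such that $F<0$ on $X^+=\{x\in K\mid\mathbf 1^Tx\le1+\sigma\}$. Let $\mathcal A=\{a\mid\|a-\mathbf 1\|_\infty\le\sigma_1\}$. We take $\sigma_1>0$ so small that $(1+\sigma_1)/(1-\sigma_1)<1+\sigma$ and that, by the implicit function theorem, the system

$$F(x)+\lambda a=0,\qquad a^Tx=1$$

has a solution $x_a\in\operatorname{int}K$, $\lambda>0$, depending smoothly on $a\in\mathcal A$. The point $x_a$ is the unique solution of the variational inequality for $F$ on $\{x\in K\mid a^Tx\le1\}$, and $x_{\mathbf 1}=x^*$.

Fix $a\in\mathcal A$. Let $V=a^\perp$ and let $P$ be the orthogonal projection onto $V$. We use coordinates $(u,h)\in V\times\mathbb R$ given by $x=x_a+u+ha/\|a\|^2$. On $X^+$ define

$$\lambda=-a^TF/\|a\|^2>0,\qquad B=PF/\lambda.$$

We also need the relatively open convex sets

$$D=\{u\in V\mid x_a+u\in\operatorname{int}K\},\qquad C=\{\xi\in V\mid\xi<a\}.$$

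The set $C$ contains $0$. It also contains all values of $B$, because $a-B=-F/\lambda>0$.

**Definition 3.1** A smooth function $b:V\to\mathbb R$ is *admissible* if it has compact support in $D$, its graph over $D$ lies in $\operatorname{int}X^+$, and $\nabla b$ takes values in $C$. Its *residual* on $D$ and the associated 1-form are

$$R_b(u)=B(u,b(u))-\nabla b(u),\qquad \beta_b=\langle R_b,du\rangle.$$

A point $u\in D$ is *reachable* if, for every $\delta>0$, there is an admissible $b$ with $\|b\|_\infty<\delta$ such that $R_b$ has exactly one zero, this zero is within $\delta$ of $u$, and $\mathcal JR_b$ is nonsingular there.

**Proposition 3.1** *Let $a_k\in\mathcal A$ satisfy $a_k<\mathbf 1$ and $a_k\to\mathbf 1$. If $u_k$ is reachable for $a_k$ and $x_{a_k}+u_k\to\hat x$, then $\hat x$ is selectable.*

*Proof* Fix $a<\mathbf 1$ in $\mathcal A$ and an admissible $b$ with $\|b\|_\infty<1-\max_\nu a_\nu$. Suppose that $R_b$ has a single zero $\bar u$, which is nondegenerate. Define

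$$G(x)=h-b(u),\qquad p_\epsilon=\epsilon\Phi(G/\epsilon).$$

Then $G<0$ on $X$, the set $\{x\in K\mid G(x)\le0\}$ lies in $X^+$, and $\nabla G=a-\nabla b>0$ on $K$. By (2.1),

$$\partial_{\nu\nu}p_\epsilon\ge\Phi'(G/\epsilon)\big(\epsilon^{-1}(\partial_\nu G)^2+\partial_{\nu\nu}G\big)\ge0$$

for small $\epsilon$. Thus $p_\epsilon$ is a penalty.

The equilibria of (1.2) are characterized by

$$-F(x)-\mu\nabla G(x)\in N_K(x),\qquad \mu=\Phi'(G(x)/\epsilon), \tag{3.1}$$

where $N_K$ is the normal cone. The numbers $\mu$ are bounded independently of $\epsilon$. Indeed, a large $\mu$ would force $x=0$, where $\mu=0$. Any accumulation point $(x,\mu)$ as $\epsilon\downarrow0$ therefore satisfies the inclusion in (3.1), together with $G(x)\le0$ and $\mu G(x)=0$.

If $\mu=0$, then $F(x)<0$ forces $x=\mathbf 1\notin X^+$. So $\mu>0$ and $G(x)=0$. If the coordinate $u$ of $x$ were outside $D$, then $b$ and $\nabla b$ would vanish there. The point $x$ would then solve the variational inequality characterizing $x_a$, giving $u=0\in D$, a contradiction. Hence $x$ lies on the graph over $D$, and $F(x)+\mu\nabla G(x)=0$. This means that $\mu=\lambda(x)$ and $R_b(u)=0$.

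Thus all equilibria approach $(\bar u,b(\bar u))$ as $\epsilon\downarrow0$. Near that point, (3.1) is equivalent to

$$B(u,h)-\nabla b(u)=0,\qquad h-b(u)=\epsilon\,(\Phi')^{-1}(\lambda(u,h)).$$

At $\epsilon=0$ this system has a nonsingular Jacobian, since $\mathcal JR_b(\bar u)$ is nonsingular. So the equilibrium is unique for small $\epsilon$.

Apply this to $a_k$, choosing $b_k$ whose residual vanishes within $1/k$ of $u_k$, and then $\epsilon_k\downarrow0$ sufficiently small. The equilibria converge to $\hat x$. Since $G_k\to\mathbf 1^Tx-1$ uniformly, the penalties form a smoothing by (2.1). □

For $b=0$, monotonicity gives

$$\langle R_0(u),u\rangle=\langle F(x_a+u)-F(x_a),u\rangle/\lambda>0\qquad(u\ne0). \tag{3.2}$$

So $0$ is the only zero of $R_0$. We shall move this zero without creating others. Define

$$\Omega(v,w)=\big\langle\partial_vB+\langle B,v\rangle\partial_hB,\,w\big\rangle-\big\langle\partial_wB+\langle B,w\rangle\partial_hB,\,v\big\rangle\qquad(v,w\in V).$$

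When $b$ is given, $B$, its derivatives and $\Omega$ are evaluated on the graph of $b$. Differentiation gives

$$d\beta_b(v,w)=\Omega(v,w)-\beta_b(v)\langle\partial_hB,w\rangle+\beta_b(w)\langle\partial_hB,v\rangle. \tag{3.3}$$

**Definition 3.2** Let $b$ be admissible, with $0$ the only zero of $R_b$. Suppose that the symmetric part of $\mathcal JR_b(0)$ is positive semidefinite with a two-dimensional kernel $E$. A *track* for $b$ consists of a smooth embedding $\gamma:[s_-,s_+]\to D$, where $s_-<0<s_+$, and a smooth map $e:[s_-,s_+]\to V$, such that $\gamma(0)=0$, $\gamma'(0),e(0)\in E$, and, along $\gamma$,

$$\beta_b(\gamma')=0,\qquad \Omega(\gamma',e)>0,\qquad s\,\beta_b(e)>0\ \text{ for }s\ne0. \tag{3.4}$$

**Lemma 3.1** *Let $(\gamma,e)$ be a track for $b$, and let $0<\hat s<s_+$. There are admissible functions $\tilde b$, arbitrarily close to $b$ in the supremum norm, such that $\gamma(\hat s)$ is the only zero of $R_{\tilde b}$ and is nondegenerate.*

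*Proof* **Step 1: coordinates.** Along $\gamma$ put

$$c=\beta_b(e),\qquad f=\Omega(\gamma',e),\qquad g=\langle\partial_hB,\gamma'\rangle,\qquad \kappa=f-c'+gc.$$

Write $M_b=\mathcal JR_b(0)$. Its symmetric part vanishes on $E$, so (3.3) gives $f(0)=2c'(0)$. Hence $\kappa(0)=c'(0)>0$. Multiplying $e$ by $\exp(-Ts^2)$ preserves (3.4) and replaces $\kappa$ by $\exp(-Ts^2)(\kappa+2Tsc)$. Taking $T$ large, we may assume that $\kappa>0$ on $[s_-,s_+]$.

Write $R_b(\gamma(s))=s\,m(s)$. The function $m$ is smooth, with $\langle m,e\rangle>0$, $\langle m,\gamma'\rangle=0$ and $m(0)=M_b\gamma'(0)$. The space

$$E'=\{n\in V\mid\langle M_bv,n\rangle=0\text{ for all }v\in E\}$$

is a complement of $E$, because $f(0)>0$. We also have $\langle M_bn,v\rangle=0$ for $n\in E'$ and $v\in E$. Choose smooth vectors $n_1(s),\dots,n_{N-3}(s)$ that complete $\gamma'(s)$ to a basis of $V\cap m(s)^\perp$ and span $E'$ at $s=0$. Then

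$$(s,y,w)\mapsto\gamma(s)+y\,e(s)+\sum_iw_in_i(s)$$

gives coordinates on a thin tube around $\gamma$. If $N=3$, all terms involving $w$ are absent.

Put $r=\|(y,w)\|$ and write $\beta_b=\beta^s\,ds+\beta^y\,dy+\langle\beta^w,dw\rangle$. On the axis $r=0$ we have $\beta_b=c\,dy$, and (3.3) gives $c'-\partial_y\beta^s=f+gc$. Therefore

$$\beta^s=-\kappa y+l^Tw+O(r^2),\qquad \beta^y=c+O(r),\qquad \beta^w=jy+Hw+O(r^2),$$

where the vectors $l,j$ and the matrix $H$ depend smoothly on $s$. By the choice of $E'$, we have $l(0)=0$, and the symmetric part of $H(0)$ is positive definite.

**Step 2: the perturbation.** Choose a compact interval $J\subset(s_-,s_+)$ containing $[0,\hat s]$ in its interior. Let $\psi$ and $\chi$ be smooth cutoffs with values in $[0,1]$. We take $\psi=1$ on $J$, with compact support in $(s_-,s_+)$, and $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$. Set

$$\eta(s)=\psi(s)\big(\tau(s-\hat s)-c(s)\big),$$

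$$q_1=\eta(s)\,y\,\ell_\tau(|y|/\rho^3)\,\chi(\|w\|/\rho),\qquad q_2=\tfrac12\Lambda s^2\psi(s)\|w\|^2\chi\big(r/(3\rho)\big).$$

Let $q=q_1+q_2$ and $\tilde b=b-q$. We choose $\tau$ small, then $\Lambda$ large, and finally let $\rho\downarrow0$. All $O$-estimates are uniform in $\rho$. The function $q$ is supported in $r\le6\rho$ and tends to zero uniformly, and

$$\tilde\beta:=\beta_{\tilde b}=\beta_b+dq-q\langle\partial_hB,du\rangle+O(q^2).$$

By (2.2), at each point there are $t_1\in[0,1]$ and $t_2\in[-\tau,1]$ with

$$q_1=t_1\eta y,\qquad \partial_sq_1=t_1\eta'y,\qquad \partial_yq_1=t_2\eta.$$

The gradient $\nabla_wq_1$ is $O(\rho^2)$ and vanishes unless $\|w\|\ge\rho$, so it is $O(r^2)$. Furthermore, $q_2$ and $\partial_sq_2$ are $O(r^2)$, while $\nabla_{(y,w)}q_2=O(s^2r)$. On the support of $q$ we thus have

$$\tilde\beta^y=(1-t_2\psi)c+t_2\psi\tau(s-\hat s)+O(\rho). \tag{3.5}$$

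For $s\in J$ we also have

$$\begin{aligned}\tilde\beta^s&=-\big((1-t_1)\kappa+t_1\tilde\kappa\big)y+l^Tw+O(r^2),\\ \tilde\beta^w&=\tilde jy+Hw+\nabla_wq_2+O(r^2).\end{aligned} \tag{3.6}$$

Here

$$\tilde\kappa=\kappa-\eta'+g\eta=f-\tau+g\tau(s-\hat s),$$

and $\|\tilde j\|\le L$ for a constant $L$ independent of $\tau,\Lambda,\rho$. For small $\tau$, both $\kappa$ and $\tilde\kappa$ exceed some $\kappa_0>0$.

Choose $\Lambda$ so that the least eigenvalue of the symmetric part of $H(s)+\Lambda s^2I$ exceeds $L\|l(s)\|/\kappa_0$ on $J$. This is possible because the inequality already holds at $s=0$. Then each map

$$(y,w)\mapsto\big(-\bar\kappa y+l^Tw,\ \bar jy+(H+\Lambda s^2I)w\big),\qquad s\in J,\ \bar\kappa\ge\kappa_0,\ \|\bar j\|\le L, \tag{3.7}$$

is injective. Indeed, for a vector in its kernel, the first component gives $|y|\le\|l\|\|w\|/\kappa_0$. The inner product of the second component with $w$ then gives $w=0$.

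**Step 3: admissibility.** On the support of $q$ we have $dq=t_2\eta\,dy+O(\rho)$ and $\beta_b=c\,dy+O(\rho)$. Hence, with $t=\psi\max\{t_2,0\}\in[0,1]$,

$$\nabla\tilde b=(1-t)\nabla b+tB+O(\tau)+O(\rho).$$

Over a compact neighborhood of $\gamma$, the segments joining $\nabla b$ to $B$ form a compact subset of $C$. So $\tilde b$ is admissible when $\tau$, and then $\rho$, are small.

**Step 4: zeros.** Outside the interior of $J$, the functions $c$ and $s-\hat s$ have the same sign and are bounded away from zero. For a fixed small $\tau$, the main term of (3.5) is therefore bounded away from zero there, uniformly in $t_2\in[-\tau,1]$.

Suppose that $\tilde\beta$ has a zero off the axis for a sequence $\rho\downarrow0$. These zeros lie in the support of $q$, and by the preceding observation they eventually have $s\in J$. Passing to a subsequence, we may assume that $s\to\bar s$ and that $(y,w)/r$, $t_1$ and $\tilde j$ converge.

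If $r\le3\rho$ along a subsequence, then $\nabla_wq_2=\Lambda s^2w$. If $\bar s=0$, then $\nabla_wq_2/r\to0$. In both cases, dividing (3.6) by $r$ produces a unit vector in the kernel of a map (3.7), which is impossible. In the remaining case, $r>3\rho$ and $\bar s\ne0$. Then $t_2=0$, and (3.5) gives $\tilde\beta^y\to c(\bar s)\ne0$, again a contradiction.

On the axis, $\tilde\beta=(c+\eta)\,dy$ vanishes only at $s=\hat s$. At this point $\partial_s(\tilde\beta^s,\tilde\beta^y,\tilde\beta^w)=(0,\tau,0)$, and the derivative of $(\tilde\beta^s,\tilde\beta^w)$ with respect to $(y,w)$ has the form (3.7). So the zero is nondegenerate. □

We next construct tracks. Let

$$M=\mathcal JR_0(0)=P\mathcal JF(x_a)|_V/\lambda(x_a).$$

Its symmetric part $S$ is positive definite. We write $|u|_S=\langle Su,u\rangle^{1/2}$.

**Lemma 3.2** *There is $\delta_0>0$, independent of $a\in\mathcal A$, with the following property. Let $e_1,e_2$ be an $S$-orthonormal basis of a plane $E\subset V$ such that*

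$$\omega_E:=\omega_{x_a}(e_1,e_2)/\lambda(x_a)>0,$$

*and let $0<r_1<\delta_0\omega_E$. For every sufficiently small $\tau$, there is an admissible $b$, supported in $\{|u|_S\le\tau\}$ and with $\|b\|_\infty\le\tau^2$, that has a track in $E$ with $|\gamma(r)|_S=|r|$, $s_+>r_1$ and $\gamma(r_1)=r_1e_1$. In particular, $r_1e_1$ is reachable.*

*Proof* Let $\Pi$ be the $S$-orthogonal projection onto $E$, and set

$$b(u)=\tfrac12\ell_\tau(|u|_S)\,|\Pi u|_S^2.$$

This function is admissible for small $\tau$, since $\nabla b=O(\tau)$. For $|u|_S\le\tau$, (2.2) gives

$$R_b(u)=\big(M-\ell_\tau(|u|_S)S\Pi\big)u+O(\tau\|u\|).$$

The maps $M-tS\Pi$, $0\le t\le1$, are invertible. For $t<1$ their symmetric parts are positive definite. For $t=1$ the symmetric part is positive semidefinite with kernel $E$, and the skew part is nondegenerate on $E$. Together with (3.2), this shows that $0$ is the only zero of $R_b$ for small $\tau$. Also, $\mathcal JR_b(0)=M-S\Pi$ has the form required in Definition 3.2.

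Put $v_\phi=\cos\phi\,e_1+\sin\phi\,e_2$ and $v_\phi'=\partial_\phi v_\phi$. On $E$, the function $b$ depends only on $|u|_S$, and $|b|\le|u|_S^2/2$. Hence, at the point $rv_\phi$,

$$\beta_b(v'_\phi)=\tfrac12\omega_Er+O(r^2),\qquad \Omega(e_1,e_2)=\omega_E+O(|r|),$$

with constants independent of $a$, $E$ and $\tau$. The numbers $\omega_E$ are uniformly bounded above. We can thus fix $\delta_0$ so that, for $|r|\le\delta_0\omega_E$, the point $rv_\phi$ lies in $D$, $\Omega(e_1,e_2)>0$, and $\beta_b(v'_\phi)=rA_2(r,\phi)$ with $A_2$ smooth and positive. Since $\langle(M-S\Pi)v_\phi,v_\phi\rangle=0$, we also have $\beta_b(v_\phi)=r^2A_1(r,\phi)$ with $A_1$ smooth.

The problem

$$\phi'(r)=-A_1(r,\phi)/A_2(r,\phi),\qquad \phi(r_1)=0 \tag{3.8}$$

has a solution on $|r|\le\delta_0\omega_E$, because its right-hand side is smooth and periodic in $\phi$. Set $\gamma(r)=rv_{\phi(r)}$ and $e(r)=v'_{\phi(r)}$. Then

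$$\beta_b(\gamma')=r^2(A_1+\phi'A_2)=0,\qquad \Omega(\gamma',e)=\Omega(e_1,e_2)>0,\qquad r\beta_b(e)=r^2A_2.$$

The curve is immersed and $|\gamma(r)|_S=|r|$. It is therefore embedded on $[s_-,\delta_0\omega_E]$ for $s_-<0$ close to zero. Reachability follows from Lemma 3.1. □

To reach distant points we prolong this spiral. For $u\in D$ and $t\in[0,1]$, put $\zeta_t=\int_0^1\mathcal JF(x_a+stu)u\,ds$. With $\omega=\omega_{x_a+tu}$, define

$$T_t(u,v,w)=\langle\zeta_t,u\rangle\,\omega(v,w)+\langle\zeta_t,v\rangle\,\omega(w,u)+\langle\zeta_t,w\rangle\,\omega(u,v).$$

On $D$ we have $d(\lambda\beta_0)=\omega|_V$, and $PF(x_a+tu)=tP\zeta_t$. Consequently, at the point $tu$,

$$\lambda^2(\beta_0\wedge d\beta_0)(u,v,w)=t\,T_t(u,v,w)\qquad(v,w\in V). \tag{3.9}$$

**Lemma 3.3** *A point $u\in D$ is reachable if there is $v\in V$ such that*

$$\omega_{x_a}(u,v)\ne0\quad\text{and}\quad T_t(u,v,\cdot)|_V\ne0\ \text{ for all }t\in[0,1]. \tag{3.10}$$

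*Proof* Let $E=\operatorname{span}\{u,v\}$ and $e_1=u/|u|_S$, and choose $e_2$ so that $\omega_E>0$. Fix $0<r_1<\min\{\delta_0\omega_E,|u|_S\}$. Take $b$ and the spiral from Lemma 3.2, with $\tau<r_1$. Then $b=0$ near the segment from $r_1e_1$ to $u$.

For an $S$-unit vector $n\in V$ that is $S$-orthogonal to $E$, use the coordinates

$$(r,z_1,z_2)\mapsto r(e_1-z_1e_2+z_2n)$$

near this segment in $E+\mathbb Rn$. By (3.2), we can write $\beta_0=f(dr-\Gamma_1dz_1-\Gamma_2dz_2)$ with $f>0$. A short path $z(\cdot)$ therefore has, for each initial value of $r$, a unique *lift* on which $\beta_0$ vanishes. It solves $\dot r=\Gamma_1\dot z_1+\Gamma_2\dot z_2$. At $z=0$ put

$$Q(r,n)=\partial_1\Gamma_2-\partial_2\Gamma_1+\Gamma_1\partial_r\Gamma_2-\Gamma_2\partial_r\Gamma_1.$$

A direct calculation gives $f^2Q(r,n)=r^2(\beta_0\wedge d\beta_0)(e_1,e_2,n)$ at $re_1$. By (3.9), (3.10) and compactness, there is $Q_0>0$ such that every $r\in[r_1,|u|_S]$ admits a vector $n(r)$ with $Q(r,n(r))\ge Q_0$.

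Fix a smoothly embedded, counterclockwise loop $\xi$ in the half-plane $z_2\ge0$ that starts at the origin and meets the line $z_2=0$ exactly in $I=[-1,1]\times\{0\}$. Let $A>0$ be the area it encloses. The lift of $\rho\xi$ starting at $r$ has first coordinate $r+\rho\sum_i\Gamma_i(r,0)\xi_i+O(\rho^2)$. Substituting this into the differential equation and using $\oint\xi_1\,d\xi_2=-\oint\xi_2\,d\xi_1=A$, we find that the lift ends at

$$r+\rho^2A\,Q(r,n)+O(\rho^3), \tag{3.11}$$

uniformly in $r$ and $n$.

Follow the spiral up to $r_1e_1$. Having reached $r_ie_1$ with $r_i\le|u|_S$, follow the lift of $\rho\xi$ with $n=n(r_i)$ to its endpoint $r_{i+1}e_1$. For small $\rho$, (3.11) gives

$$\tfrac12AQ_0\rho^2\le r_{i+1}-r_i=O(\rho^2).$$

The process therefore stops after finitely many loops. The resulting curve $\gamma$ stays in $D$ and has an interior point within $O(\rho^2)$ of $u$. We verify that it is a track.

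*Smoothness.* Let $L_i\subset E$ be the lift of $\rho I$ through $r_ie_1$. It does not depend on $n$. By (3.2) and (3.8) we have $\phi'(r_1)<0$, so the spiral arrives along $L_1$ in the direction of increasing $z_1$. Consecutive loops likewise join along the curves $L_i$. Hence $\gamma$ has a smooth regular parametrization.

*Injectivity.* The curves $L_i$ are pairwise disjoint, by uniqueness of lifts. A loop point outside $E$ determines $n$ and $z$. Lifting backwards then determines the starting value $r_i$. So no two loop points coincide.

The initial spiral lies in $E\cap\{|\cdot|_S\le r_1\}$. It can therefore meet the loops only on some $L_i$, within $O(\rho)$ of $r_1e_1$. Near that point the spiral is the lift through $r_1e_1$, so $i=1$. On $L_1$ the spiral uses $z_1\le0$ and the first loop uses $z_1\ge0$. Thus $\gamma$ is embedded.

*The field $e$.* For small $\rho$, the form $\beta_0\wedge d\beta_0$ is nonzero on $E+\mathbb Rn(r_i)$ along the $i$th loop. At each loop point there is thus a vector $w$ with $\beta_0(w)=0$ and $d\beta_0(\gamma',w)>0$. By (3.3), $\Omega(\gamma',w)>0$. Adding a large multiple of $w$ to the radial vector gives a vector $e$ with $\beta_0(e)>0$ and $\Omega(\gamma',e)>0$. These conditions are open and convex in $e$. A partition of unity therefore gives a smooth field satisfying (3.4) that agrees with the field of Lemma 3.2 on the part of the spiral near the origin.

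Lemma 3.1 now applies. Since $\tau$ and $\rho$ can be taken arbitrarily small, $u$ is reachable. □

We can now state the main results. We begin with two players, where $V$ contains no plane.

**Theorem 3.1** *Let Assumption 2.1 hold and let $N=2$. Then $x^*$ is a necessary limit, and it is the only selectable point.*

*Proof* Let $(p_k)$ be a smoothing. Write $x^*=(s^*,1-s^*)$, and let $s$ range over a compact interval in $(0,1)$ with $s^*$ in its interior. Let $y_k(s)$ be the best response of player 2 in (1.2), and let $W_k(s)$ be the corresponding cost. By Assumption 2.1(ii), $y_k(s)\ge1-s$. Also,

$$\theta^2(s,y_k(s))\le W_k(s)\le\theta^2(s,1-s).$$

So $p_k(s,y_k(s))$ is uniformly bounded. It follows that $y_k(s)\to1-s$ and $W_k(s)\to\theta^2(s,1-s)$ uniformly. Define

$$U_k(s)=W_k(s)+\int_{s^*}^s\partial_1(\theta^1-\theta^2)(t,y_k(t))\,dt.$$

The best response is unique and continuous. The envelope theorem thus gives

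$$U_k'(s)=\partial_1(\theta^1+p_k)(s,y_k(s)).$$

The functions $U_k$ converge uniformly to a function $U$ with $U'(s)=(F_1-F_2)(s,1-s)$. This derivative is strictly increasing and vanishes at $s^*$. Hence minimizers $s_k$ of $U_k$ converge to $s^*$, and eventually $U_k'(s_k)=0$. By convexity in the first variable, $(s_k,y_k(s_k))$ is then a Nash equilibrium. So $x^*$ is a necessary limit, and Proposition 2.1 completes the proof. □

**Theorem 3.2** *Let Assumption 2.1 hold.*

(i) *Let $N\ge3$, and suppose that $\omega_{x^*}$ does not vanish on $\mathbf 1^\perp$. Then the selectable points have nonempty interior in $\Sigma$, and there is no necessary limit. The hypothesis holds on an open and dense subset of $\mathcal G_N$.*

(ii) *Let $N\ge4$ and let the costs be quadratic. If the game is a potential game, then $x^*$ is a necessary limit and the only selectable point. Otherwise every generalized Nash equilibrium is selectable.*

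(iii) *Let $N\ge5$. For all games in a residual subset of $\mathcal G_N$, every generalized Nash equilibrium is selectable.*

*Proof* We shall use the following perturbation. If $L$ is a skew-symmetric matrix, adding $x^\nu(L(x-x^*))_\nu$ to each $\theta^\nu$ replaces

$$F\ \text{ by }\ F+L(x-x^*),\qquad \omega(v,w)\ \text{ by }\ \omega(v,w)+2\langle Lv,w\rangle. \tag{3.12}$$

For small $L$ this preserves Assumption 2.1 and the point $x^*$.

(i) Choose $u,v\in\mathbf 1^\perp$ with $\omega_{x^*}(u,v)\ne0$, and let $E$ be their span, oriented so that $\omega_E>0$. Scale $u$ so that $0<|u|_S<\delta_0\omega_E$ for $a=\mathbf 1$. Let $u'\in\mathbf 1^\perp$ be close to $u$. The inequalities persist for the projections of $u'$ and $v$ onto $a^\perp$ when $a$ is close to $\mathbf 1$. By Lemma 3.2 and Proposition 3.1, $x^*+u'$ is selectable. As there are several selectable points, there is no necessary limit. The hypothesis is open by continuity and dense by (3.12).

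(ii) The potential case is Proposition 2.1. Otherwise $\mathcal JF$ is constant and $\omega$ is a nonzero constant 2-form. Its restriction to $a^\perp$ vanishes exactly when $a\wedge\omega=0$. Since $N\ge3$, such vectors $a$ form a proper subspace. Fix $a\in\mathcal A$ outside this subspace.

The function $T=T_t$ is independent of $t$ and is a polynomial on $V^3$. We claim that it is not the zero polynomial. Since $\dim V\ge3$, there is a three-dimensional subspace of $V$ on which $\omega$ is nonzero. Choose a basis $u,v,w$ of it such that $u$ spans the kernel of the restriction of $\omega$. Then

$$T(u,v,w)=(u^T\mathcal JF\,u)\,\omega(v,w)\ne0.$$

Hence the product $\omega(u,v)\,T(u,v,w)$ is also a nonzero polynomial. So (3.10) holds for a dense set of $u\in D$, and these points are reachable by Lemma 3.3.

Let $\hat x$ lie in the relative interior of $\Sigma$. Choose $a_k<\mathbf 1$ outside the exceptional subspace with $a_k\to\mathbf 1$. Then choose reachable points $u_k$ with $x_{a_k}+u_k$ within $1/k$ of $\hat x/(a_k^T\hat x)$. Proposition 3.1 shows that $\hat x$ is selectable. By closedness, so is every point of $\Sigma$.

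(iii) For $\hat x$ in the relative interior of $\Sigma$, let $\mathcal U(\hat x)$ be the set of games for which (3.10) holds with $a=\mathbf 1$, $u=\hat x-x^*$ and some $v$. Since $t$ ranges over a compact interval, (3.10) persists under small changes of the game and of $a,u,v$. Thus $\mathcal U(\hat x)$ is open. Projecting $u$ and $v$ onto $a^\perp$ and applying Lemma 3.3 and Proposition 3.1, we also see that $\hat x$ is selectable in every game of $\mathcal U(\hat x)$.

We show that $\mathcal U(\hat x)$ is dense. After adding a small constant vector to $F$, we may assume that $u=\hat x-x^*\ne0$. Fix a unit vector $v\in\mathbf 1^\perp$ orthogonal to $u$. By (3.12) we may assume that $\omega_{x^*}(u,v)\ne0$.

Let $Z=\{\mathbf 1,u,v\}^\perp$, which has dimension $N-3\ge2$. For $z\in Z$, apply (3.12) with $L=(zv^T-vz^T)/2$. Since $Lu=0$, this changes neither $\zeta_t$ nor $\omega(u,\cdot)$. For $w\in Z$, it adds $\langle z,w\rangle$ to $\omega(v,w)$. As $\langle\zeta_t,u\rangle>0$, the map

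$$t\mapsto T_t(u,v,\cdot)|_Z\big/\langle\zeta_t,u\rangle,\qquad t\in[0,1],$$

is a smooth curve in $Z^*\cong Z$, and the perturbation translates it by $z$. Its image has measure zero. So for arbitrarily small $z$ the translated curve avoids the origin, and (3.10) holds.

Intersect the sets $\mathcal U(\hat x)$ over a countable dense set of points $\hat x$. For a game in the intersection, the selectable points are dense in $\Sigma$ and form a closed set. They therefore fill $\Sigma$. □

## 4 Examples

**Example 4.1** Let $N\ge3$ and $|\delta|<1$. With indices taken modulo $N$, put

$$\theta^\nu(x)=\tfrac12(x^\nu)^2-2x^\nu+\delta\,x^\nu x^{\nu+1}.$$

Assumption 2.1 holds, and $x^*=\mathbf 1/N$. For $\delta=0$, every smoothing has equilibria converging to this equal division. For $\delta\ne0$ and $N\ge4$, Theorem 3.2(ii) shows that every division is selectable, including the one that gives the whole resource to player 1. For $\delta\ne0$ and $N=3$, Theorem 3.2(i) applies, because

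$$\omega\big((1,0,-1),(0,1,-1)\big)=-3\delta.$$

**Example 4.2** Consider $N\ge4$ Cournot firms with a joint capacity and weighted costs

$$\theta^\nu(x)=r_\nu\,x^\nu(\mathbf 1^Tx-3).$$

The weights $r_\nu>0$ do not change the generalized Nash equilibria. They describe how each firm values profit against the common penalty, and they are the weights of Rosen [1]. Assumption 2.1 holds for $r$ near $\mathbf 1$. Since $\partial F_\nu/\partial x^j=r_\nu$ for $j\ne\nu$, the game has an exact potential only when all weights are equal. In that case the equal division is a necessary limit. For unequal weights near $\mathbf 1$, every division of the capacity is selectable.

## 5 Remarks

Under Assumption 2.1, smoothing singles out the normalized equilibrium if there are two players, if there is a potential, or if the penalties are jointly convex. Equal treatment of the players and convexity of each player's problem are not sufficient. The penalties behind Theorem 3.2 depend on the game and on the point to be selected, and they cannot all be jointly convex unless that point is $x^*$. Our results therefore do not affect the convergence theory of particular methods such as [4]. Two questions remain.

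(i) For $N=3$, and for nonquadratic games with $N=4$, we have shown only that generically an open set of equilibria is selectable. We have not determined the whole selectable set in these cases.

(ii) We have treated scalar strategies and one linear shared constraint. It would be interesting to know whether Theorem 3.1 remains true for two players with vector strategies and several shared constraints.
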